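# THE MINIMAX CONSTANT FOR TENSOR COMPLETION WITH THE LATENT SCHATTEN TT NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The latent Schatten TT norm describes a tensor as a mixture of components that are low-rank across different tensor-train (TT) unfoldings. Wang et al. bounded the error of least squares under this norm, with a logarithmic factor and an unspecified constant. In this paper, we first remove the logarithm and the sample-size condition, uniformly in the tensor order. We then find the minimax rate for all weights and Gaussian noise levels, for sample sizes up to the number of entries. Our main result is the exact asymptotic minimax constant under sparse sampling and low noise. It equals $1/\sqrt{2e}$, and a polynomial-time algorithm comes arbitrarily close to it. To our knowledge, this constant is new even for matrices.

**Index Terms**— tensor completion, TT decomposition, Schatten norm, minimax risk, sharp constant

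## 1. INTRODUCTION

Tensor completion estimates a multi-way array from a small number of noisy entries. Convex methods make this possible by constraining nuclear norms of unfoldings. Building on the latent norm of Tomioka and Suzuki [2], Wang, Song, Wu, Lai and Jin [1] introduced the latent Schatten TT norm and bounded the error of the corresponding least-squares estimator. Their theorem leaves open how small the error can actually be.

This paper makes three contributions. First, their estimator satisfies a logarithm-free bound at every sample size (Theorem 1). Second, the minimax rate is characterized up to absolute constants (Theorem 2). Third, the leading constant is determined at low noise and approached by a new algorithm (Theorem 3).

As an example, consider $d_1\times d_2$ matrices with entries bounded by $\alpha$ and nuclear norm at most $\alpha\sqrt{rd_1d_2}$, where $r\ge1$ and $d_1\ge d_2$. Suppose that $N$ entries are sampled, with $rd_1\ll N\ll d_1d_2$ and noise level $o(\alpha)$. Then the minimax squared error per entry is
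$$(1+o(1))\,\alpha^2\sqrt{\frac{rd_1}{2eN}}.$$

## 2. PRELIMINARIES AND RELATED WORK

**Notations.** Tensors belong to $\mathbb R^{d_1\times\cdots\times d_K}$, with $K,d_k\ge2$ and $D=\prod_kd_k$. Put $d_{\le k}=\prod_{l\le k}d_l$ and $d_{>k}=D/d_{\le k}$. The smaller of these is $\hat d_k$ and the larger is $\check d_k$. The $d_{\le k}\times d_{>k}$ unfolding of $\mathcal T$ is $\mathbf T_{<k>}$. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\mathbf A\|_{\infty\to1}$ for the maximum of $\mathbf x^\top\mathbf A\mathbf y$ over sign vectors. Random variables are measured in $L_q$ with $q=D^{1/6}$. Constants $C$ depend only on the noise parameter $K_e$ defined below.

**Earlier bounds.** The closest tensor result is [1, Theorem 1], recalled in (3). Matrix completion over nuclear-norm balls is studied in [3–6]. Davenport et al. [5] obtain logarithm-free rates for one-bit observations, and Liu and Weng [7] obtain them for exactly low-rank matrices. Both need a sample-size condition, and neither identifies the constant. The recent optimal sample bounds [8, 9] concern exact recovery of incoherent low-rank matrices. Exact asymptotic risks are known for singular value thresholding of fully observed matrices in Gaussian noise [10].

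**Borrowed ideas.** Square reshaping comes from Mu et al. [11]. Lemma 2 adapts net and Grothendieck arguments for sparse random graphs [12, 13]. Repeated blocks are a standard device for lower bounds [5]. Tracking a covariance matrix under random conditioning is familiar from Gaussian process learning curves [14] and randomly pivoted Cholesky [15]. Estimating the second moment of a tall, incomplete matrix is studied in [16], and imputation by an estimated linear predictor in [17]. The main new ingredients here are the sharp inequality of Lemma 4 and the reduction of the tensor problem to two tall matrices.

**Standard tools.** We use symmetrization, contraction and Sudakov's inequality [18], and the following two facts.

*Bernstein's inequality* [19]. Suppose each of $S_1,\dots,S_L$ is a sum of independent variables $U_i$ with $\sum_i\mathbb E|U_i|^j\le j!\,v\beta^{j-2}$ for all $j\ge2$. For $h\ge q\vee\log L$,
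$$\big\|\max_l|S_l-\mathbb ES_l|\big\|_{L_q}\le C(\sqrt{vh}+\beta h).\tag{1}$$

*Grothendieck's inequality* [20]. For unit vectors $\mathbf x_i,\mathbf y_j$, we have $|\sum A_{ij}\langle\mathbf x_i,\mathbf y_j\rangle|\le2\|\mathbf A\|_{\infty\to1}$. Its factorization form gives, for symmetric $\mathbf A$, a diagonal $\Lambda$ with $-\Lambda\preceq\mathbf A\preceq\Lambda$ and $\operatorname{tr}\Lambda\le2\|\mathbf A\|_{\infty\to1}$.

## 3. THE MODEL

### 3.1. The latent Schatten TT norm

**Definition 1** ([1]). For weights $\gamma_k>0$,
$$\|\mathcal T\|_{Tl\star}=\inf_{\mathcal T=\sum_{k<K}\mathcal T^{(k)}}\ \sum_{k<K}\gamma_k\|\mathbf T^{(k)}_{<k>}\|_*.$$

We embed the balls of this norm in a set of third-order tensors. Let $\mathbb B(a,b,c)\subset\mathbb R^{a\times b\times c}$ be the convex hull of the tensors $\sqrt a\,\mathbf u\circ\mathbf Z$ and $\sqrt c\,\mathbf Z'\circ\mathbf v$. Here $\mathbf u\in\mathbb R^a$, $\mathbf Z\in\mathbb R^{b\times c}$, $\mathbf Z'\in\mathbb R^{a\times b}$ and $\mathbf v\in\mathbb R^c$ have Euclidean norm at most one. For a radius $\rho>0$, put
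$$\lambda=\rho\max_k\big(\gamma_k^2\hat d_k\big)^{-1/2}.$$

**Lemma 1.**

(i) *The modes can be grouped so that $abc=D$, $a,c\le\sqrt D$, and $\{\|\mathcal T\|_{Tl\star}\le\rho\}\subset\lambda\mathbb B(a,b,c)$.*

(ii) *If $b\le b_1b_0b_2$, then padding the middle mode with zeros and splitting it maps $\mathbb B(a,b,c)$ into $\mathbb B(ab_1,b_0,b_2c)$.*

(iii) *Let $a,c\le\sqrt{abc}$, $\mathcal T\in\mathbb B(a,b,c)$, $I\subset[a]$ and $J\subset[c]$. Let $\mathbf F_1$ be the block $I\times[b]\times J^c$ of $\mathcal T$, with rows indexed by $J^c$. Let $\mathbf F_2$ be the block $I^c\times[b]\times J$, with rows indexed by $I^c$. Then*
$$\sqrt c\,\|\mathbf F_1\|_*+\sqrt a\,\|\mathbf F_2\|_*\le\sqrt{abc}.$$

*Proof.* (i) Take the first $j$ with $d_{\le j}\ge\sqrt D$, and set $(a,b,c)=(d_{\le j-1},d_j,d_{>j})$, with empty products equal to one. The ball is the convex hull of tensors that, for some $k$, have rank one in unfolding $k$ and Frobenius norm $\rho/\gamma_k$. If $k<j$, the $a\times bc$ unfolding of such a tensor has rank at most $a/\hat d_k$. Its nuclear norm is therefore at most $\lambda\sqrt a$, and its singular value decomposition places it in $\lambda\mathbb B$. The case $k\ge j$ is symmetric.

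(ii) The new first unfolding of $\sqrt a\,\mathbf u\circ\mathbf Z$ has rank at most $b_1$, hence nuclear norm at most $\sqrt{ab_1}$. The other generators are symmetric.

(iii) By convexity and symmetry, take $\mathcal T=\sqrt a\,\mathbf u\circ\mathbf Z$. Then $\mathbf F_1$ has rank at most $b$, and $\mathbf F_2$ has rank at most one. The left side is at most
$$\sqrt{abc}\,\|\mathbf u_I\|_2\|\mathbf Z_{:,J^c}\|_F+a\|\mathbf u_{I^c}\|_2\|\mathbf Z_{:,J}\|_F.$$
Now use $a\le\sqrt{abc}$ and Cauchy–Schwarz. ∎

For $abc=D$ and $a,c\le\sqrt D$, apply (ii) with $b_1=\lceil\sqrt D/a\rceil$, $b_2=\lceil\sqrt D/c\rceil$ and $b_0=1$. After further zero padding, every member of $\mathbb B$ becomes an $M\times M$ matrix of nuclear norm at most $\sqrt M$, where $\sqrt D\le M\le2\sqrt D$. We call this the *square embedding*. Each row lies in one first-mode slice, and each column in one third-mode slice.

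### 3.2. Problem formulation

**The observation model.** The data are $y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\sigma\xi_i$ for $i\in[N]$, with known $\sigma\ge0$. The pairs $(\mathcal X_i,\xi_i)$ are independent, and their laws do not depend on $\mathcal L^*$.

**A.1** Each $\mathcal X_i$ is uniform on the $D$ standard basis tensors.

**A.2** Given $\mathcal X_i$, the variable $\xi_i$ has mean 0, variance 1 and $\mathbb E\exp(|\xi_i|/K_e)\le2$. We take $K_e\ge2$, so that random signs qualify.

**The estimator.** The true tensor lies in $\underline{\mathrm X}=\{\mathcal L:\|\mathcal L\|_\infty\le\alpha,\ \|\mathcal L\|_{Tl\star}\le\rho\}$. The estimator of [1] is
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L\in\underline{\mathrm X}}\sum_i(y_i-\langle\mathcal L,\mathcal X_i\rangle)^2.\tag{2}$$
Put $\bar\sigma=\alpha\vee\sigma$ and
$$R_k=\frac{\rho}{\gamma_k\sqrt D},\qquad\omega_k=\frac{\rho}{\gamma_k\sqrt{N\hat d_k}},\qquad\omega=\max_k\omega_k=\frac{\lambda}{\sqrt N}.$$
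Let $\tilde d_k=\hat d_k+\check d_k$. For $N\ge2\max_k\hat d_k\log^3\tilde d_k$, Theorem 1 of [1] gives, with probability at least $1-2\sum_k\tilde d_k^{-1}$,
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le C\max\Big\{\bar\sigma\max_k\omega_k\sqrt{\log\tilde d_k},\ \frac{\alpha^2\log D}{N}\Big\}.\tag{3}$$
The printed bound has $\sqrt{\gamma_k}$ in place of $\gamma_k$. We have corrected this, since a common rescaling of $\rho$ and the weights does not change the problem.

The minimax risk is $\mathfrak R=\inf_{\hat{\mathcal L}}\sup_{\mathcal L^*\in\underline{\mathrm X}}\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2/D$. By Lemma 1, $\underline{\mathrm X}$ is contained in
$$\underline{\mathrm C}=\{\mathcal T\in\lambda\mathbb B(a,b,c):\|\mathcal T\|_\infty\le\alpha\}.$$

## 4. STATISTICAL PERFORMANCE

Two lemmas precede the theorems of this section. The first uses the entrywise constraint to discard a few rows and columns, which avoids the logarithm.

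**Lemma 2.** *Let $abc=D$ and $a,c\le\sqrt D$. Let $\mathcal W$ be a fixed tensor with $\|\mathcal W\|_\infty\le1$, whose first-mode and third-mode slices have squared Frobenius norm at most $\delta\sqrt D$. For every $\lambda>0$ and $N,u\ge1$,*
$$\Big\|\sup_{\mathcal T\in\underline{\mathrm C}}\frac1N\sum_i\xi_i\langle\mathcal W,\mathcal X_i\rangle\langle\mathcal T,\mathcal X_i\rangle\Big\|_{L_q}\le C\big((\delta\wedge1)^{1/4}+u^{-1/2}\big)\frac{\lambda}{\sqrt N}+\frac{C\alpha u\sqrt D}{N}.$$

*Proof.* Work in the square embedding. Put $p=N/D$, $\kappa=u/p$ and $\mathbf Z=\sum_i\xi_i\langle\mathcal W,\mathcal X_i\rangle\mathcal X_i$. Write $T_{jl}=\lambda\sqrt M\langle\mathbf x_j,\mathbf y_l\rangle$, with $\sum_j\|\mathbf x_j\|_2^2\le1$ and $\sum_l\|\mathbf y_l\|_2^2\le1$.

At most $\kappa$ rows and $\kappa$ columns have a factor of squared norm above $1/\kappa$. They contribute at most $\alpha\max_S\sum_i|\xi_i|1\{\mathcal X_i\in S\}$ to $\langle\mathbf Z,\mathbf T\rangle$, where $S$ ranges over unions of at most $\kappa$ rows and $\kappa$ columns. There are at most $4^M$ such sets, and each sum has mean at most $2uM$. By (1), this contribution has $L_q$ norm at most $C\alpha uM$.

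By Grothendieck's inequality, the remaining entries contribute at most $2\lambda\sqrt M\,V$, where
$$V=\sup\{\mathbf x^\top\mathbf Z\mathbf y:\ \|\mathbf x\|_2,\|\mathbf y\|_2\le1,\ \ \|\mathbf x\|_\infty,\|\mathbf y\|_\infty\le\kappa^{-1/2}\}.$$
Order the coordinates of each vector by decreasing magnitude, and split them into blocks of ranks $[s,2s)$ for $s=1,2,4,\ldots\le M$. Entries in block $s$ have magnitude at most $s^{-1/2}$. Grouping pairs of blocks by the larger index gives $V\le\sum_s(V_s+V_s')$. Here $V_s$ is the supremum over $2s$-sparse vectors in the unit ball with $\|\mathbf x\|_\infty\le s^{-1/2}$ and $\|\mathbf y\|_\infty\le\kappa^{-1/2}$, and $V_s'$ exchanges the roles of $\mathbf x$ and $\mathbf y$.

For fixed supports, both vectors range over symmetric convex bodies. Take a $1/4$-net of each body in its own norm, of size at most $9^{2s}$. Counting supports as well, $V_s$ is at most twice a maximum over $\exp(Cs\log(eM/s))\le\exp(Ch_s)$ pairs, where $h_s=s^{2/3}M^{1/3}\ge q$. Each pair has Bernstein parameters $\beta=C/\sqrt{s\kappa}$ and
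$$v=Cp\sum_{j,l}W_{jl}^2x_j^2y_l^2\le Cp\min\{1,\delta M/s\}\le Cp\sqrt{(\delta\wedge1)M/s}.$$
Thus (1) gives
$$\|V_s\|_{L_q}\le C\sqrt{pM}\,\big[(\delta\wedge1)^{1/4}(s/M)^{1/12}+u^{-1/2}(s/M)^{1/6}\big].$$
The same holds for $V'_s$. Sum the geometric series and use $M\le2\sqrt D$. ∎

**Lemma 3.** *Let $g,w$ be positive integers and $0<\beta\le\alpha$. Suppose $gw\le\hat d_k$ and $g\beta\sqrt{w\check d_k}\le\rho/\gamma_k$. Then*
$$\mathfrak R\ge\frac{\beta^2gw}{\hat d_k}\Big(1-\frac wD\Big)^N.$$
*For Gaussian noise with $Nw\beta^2\le D\sigma^2$, we also have $\mathfrak R\ge\beta^2gw/(C\hat d_k)$.*

*Proof.* Orient unfolding $k$ to have $\hat d_k$ rows, and choose $g$ disjoint groups of $w$ rows. A *cell* is the intersection of a group with a column. Fill each cell with one value $\pm\beta$, using independent fair signs, and put zero elsewhere. The rank is at most $g$, so the nuclear norm is at most $g\beta\sqrt{w\check d_k}$. This prior is therefore supported on $\underline{\mathrm X}$.

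The cells cover a fraction $gw/\hat d_k$ of the entries. Each is unobserved with probability $(1-w/D)^N$, and then has posterior variance $\beta^2$. This proves the first bound. In the Gaussian case, Markov's inequality shows that a cell has at most $2\sigma^2/\beta^2$ observations with probability at least $1/2$. Its signal-to-noise ratio is then at most 2, so its Bayes risk is at least $\beta^2/C$. ∎

**Theorem 1.** *For every $N\ge1$, any solution of (2) satisfies*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le C\min\{\alpha^2,\ \max_kR_k^2,\ \bar\sigma\omega\},$$
*both in expectation and with probability at least $1-\exp(-6D^{1/6})$.*

*Proof.* The first two bounds follow from the diameter of $\underline{\mathrm X}$. Let $\Delta=\hat{\mathcal L}-\mathcal L^*\in2\underline{\mathrm C}$. Optimality gives $\sum_i\langle\Delta,\mathcal X_i\rangle^2\le2\sigma\sum_i\xi_i\langle\Delta,\mathcal X_i\rangle$, so
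$$\frac{\|\Delta\|_F^2}{D}\le4\sigma\sup_{\underline{\mathrm C}}\frac1N\sum_i\xi_i\langle\mathcal T,\mathcal X_i\rangle+4\sup_{\underline{\mathrm C}}\Big|\frac1N\sum_i\langle\mathcal T,\mathcal X_i\rangle^2-\frac{\|\mathcal T\|_F^2}{D}\Big|.$$
By symmetrization and contraction, the $L_q$ norm of the second supremum is at most $C\alpha$ times that of the first, with random signs in place of $\xi_i$. Lemma 2 with $\mathcal W\equiv1$ and $u=1$ yields
$$\big\|\,\|\Delta\|_F^2/D\,\big\|_{L_q}\le C\bar\sigma\big(\lambda/\sqrt N+\alpha\sqrt D/N\big).\tag{4}$$
This argument also applies to least squares over $\underline{\mathrm C}$.

Since $R_k^2=\omega_k^2N/\check d_k$, we have
$$\bar\sigma\omega_k\le R_k^2\quad\Longrightarrow\quad\omega_k\ge\bar\sigma\sqrt D/N.\tag{5}$$
Hence the first term of (4) dominates whenever $\bar\sigma\omega\le\max_kR_k^2$, which is the only remaining case. Markov's inequality gives the probability statement. ∎

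**Theorem 2.** *For Gaussian noise and $N\le D$,*
$$C^{-1}\psi\le\mathfrak R\le C\psi,\qquad\psi=\max_k\min\{\alpha^2,R_k^2,\bar\sigma\omega_k\}.$$

*Proof.* For the lower bound, fix $k$ and put
$$w=\min\{\hat d_k,\lfloor\bar\sigma^2D/(\alpha^2N)\rfloor\},\qquad x=\rho\big/\big(\gamma_k\alpha\sqrt{w\check d_k}\big).$$
If $x<1$, take $g=1$ and $\beta=x\alpha$, so that $\beta^2gw/\hat d_k=R_k^2$. Otherwise take $\beta=\alpha$ and $g=\lfloor\min\{x,\hat d_k/w\}\rfloor$, so that $\beta^2gw/\hat d_k\ge\min\{\alpha^2,\bar\sigma\omega_k\}/3$. If $\sigma\ge\alpha$, the second part of Lemma 3 applies. If $\sigma<\alpha$, then $w/D\le\min\{1/N,1/2\}$, and the first part applies with $(1-w/D)^N\ge1/4$.

For the upper bound, assume $\psi<\alpha^2$, since otherwise the zero estimator suffices. Let $G=\{k:\bar\sigma\omega_k\le R_k^2\}$. The latent components outside $G$ have total Frobenius norm at most $\sqrt{\psi D}$. If $G$ is empty, again estimate by zero. Otherwise (5) gives $\bar\sigma^2/N\le\psi$.

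By the proof of Lemma 1(i), the sum of the components in $G$ lies in $(\psi\sqrt N/\bar\sigma)\mathbb B$. The square embedding bounds the Gaussian width of this set by $4\psi\sqrt{ND}/\bar\sigma$. Sudakov's inequality therefore gives a $2\sqrt{\psi D}$-cover of $\underline{\mathrm X}$ with log-cardinality at most $CN\psi/\bar\sigma^2$. Clip its centers to $[-\alpha,\alpha]$ and run least squares over them.

Consider a center at squared distance $Dz$ from $\mathcal L^*$. By Bernstein's inequality, its average excess loss is within $z/2+C\bar\sigma^2t/N$ of $z$, with probability at least $1-2e^{-t}$. A union bound and integration in $t$ give risk at most $C\psi$. ∎

## 5. OPTIMIZATION ALGORITHM

To reach the optimal constant we use a different estimator. A pilot fit leaves substantial error in only a few slices. Apart from a negligible intersection, these slices form two tall matrices, which we complete by linear prediction.

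In this section the pairs $(\mathcal X_i,\xi_i)$ are identically distributed and $\sigma\le\alpha$. Outside the statement of Theorem 3, we rescale to $\alpha=1$.

---

**Algorithm 1: Completion with the optimal constant**

**Input:** the data, $\lambda$, $\sigma$ and a small $\eta>0$. Set $\delta=\eta^5$, $\epsilon=\eta^{60}$ and $\tau=\sigma^2+\eta^2$.

1. Apply Lemma 1(i), and then (ii) with $b_1=1\vee\lfloor\eta\sqrt D/a\rfloor$, $b_2=1\vee\lfloor\eta\sqrt D/c\rfloor$ and $b_0=\lceil b/(b_1b_2)\rceil$. Let $D'$ be the padded size. Independently with probability $1-D/D'$, replace each observation by a uniform padded position with random response $\pm\sigma$. From now on, $a,b,c,D$ and $\underline{\mathrm C}$ refer to the padded tensor.
2. Form three batches of size $N_0=\lfloor\eta N\rfloor$ and a fourth of size $N_1=N-3N_0$. Let $\tilde{\mathcal L}$ be a least-squares fit over $\underline{\mathrm C}$ on batch 1. Define the residuals $z_t=y_t-\langle\tilde{\mathcal L},\mathcal X_t\rangle$.
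3. For $i\in[a]$, set $\hat v_i=(a/N_0)\sum_t(z_t^2-\sigma^2)$, summing over the batch-2 samples in slice $i$. Let $I$ index the $\lceil\omega a/\delta^2\rceil$ largest values. Define $J\subset[c]$ likewise, with size $\lceil\omega c/\delta^2\rceil$.
4. For each block $\mathbf F_1,\mathbf F_2$ of Lemma 1(iii), compute $\hat\Sigma$ by (8) from batch 3.
5. Draw $N'\sim\mathrm{Poisson}((1-4\eta)N)$. Predict every row of both blocks by (6) with $\Gamma=\hat\Sigma$, using the first $N'\wedge N_1$ samples of batch 4.
6. Let $Q=I^c\times[b]\times J^c$ and $\mathcal Y=(D/N_1)\sum_tz_t\mathcal X_t$, summing over the batch-4 samples in $Q$. Let $\hat{\mathcal E}$ be the Euclidean projection of $\mathcal Y$ onto $2\underline{\mathrm C}$. Predict $\tilde{\mathcal L}+\hat{\mathcal E}$ on $Q$, and zero on $I\times[b]\times J$.

**Output:** the predictions at the original positions, clipped to $[-1,1]$.

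---

**Predict a row.** Let $\mathbb K$ be the set of positive semidefinite $n\times n$ matrices with diagonal at most one. Let $\mathbf f$ be a random vector with $\mathbb E\mathbf f\mathbf f^\top=\Sigma\in\mathbb K$. Observe each coordinate an independent $\mathrm{Poisson}(p)$ number of times, and let $S$ list the observed coordinates with repetitions. Given $\mathbf f$ and $S$, the noises are centered and uncorrelated, with variance $\tau>0$. For $\Gamma\in\mathbb K$, predict
$$\hat{\mathbf f}=\Gamma_{:,S}(\Gamma_{S,S}+\tau\mathbf I)^{-1}\mathbf y.\tag{6}$$
The risk has the form
$$r(\Gamma,\Sigma):=\mathbb E\|\hat{\mathbf f}-\mathbf f\|_2^2=\langle\mathbf A_\Gamma,\Sigma\rangle+\tau\nu_\Gamma.$$
Here $\mathbf f^\top\mathbf A_\Gamma\mathbf f$ is the expected error of (6) on noiseless observations of a fixed $\mathbf f$, and $\nu_\Gamma\ge0$. A smaller actual noise variance only lowers the risk. For Gaussian signal and noise, (6) with $\Gamma=\Sigma$ is the posterior mean. Since $r$ depends only on second moments, $r(\Sigma,\Sigma)\le r(\Gamma,\Sigma)$ always holds.

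The next lemma is the source of the constant.

**Lemma 4.** *For all $\Sigma\in\mathbb K$ and $p,\tau>0$,*
$$r(\Sigma,\Sigma)\le(1+2\sqrt\tau)\,\frac{\operatorname{tr}\Sigma^{1/2}}{\sqrt{2ep}}.$$

*Proof.* Assume $\Sigma\ne0$, and take Gaussian signal and noise. Let observations of each coordinate arrive at rate one during the time interval $[0,p]$. An arrival at $j$ changes the posterior covariance $\mathbf P\in\mathbb K$ into
$$\mathbf P_j=\mathbf P-\frac{\mathbf P\mathbf e_j\mathbf e_j^\top\mathbf P}{P_{jj}+\tau}.$$
Put $\mathbf B=\mathbf P^{1/2}$, $t=\operatorname{tr}\mathbf P$, $s=\operatorname{tr}\mathbf B$ and $\mu=1-\sqrt{\tau/(1+\tau)}$. We claim that
$$\sum_j(t-\operatorname{tr}\mathbf P_j)\ge\mu\frac{t^3}{s^2},\qquad\sum_j(s-\operatorname{tr}\mathbf P_j^{1/2})\ge\mu\frac{t^2}{s}.\tag{7}$$
The first sum is at least $\operatorname{tr}\mathbf P^2/(1+\tau)\ge\mu\operatorname{tr}\mathbf P^2$. Hölder's inequality gives $\operatorname{tr}\mathbf P^2\ge t^3/s^2$.

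For the second sum, only indices with $P_{jj}>0$ matter. Put $\mathbf v=\mathbf B\mathbf e_j$, $\mathbf Q=\mathbf I-\mathbf v\mathbf v^\top/P_{jj}$ and $\theta=\sqrt{\tau/(P_{jj}+\tau)}$. Then $\mathbf Q$ is an orthogonal projection, and $\mathbf P_j=\mathbf B(\theta\mathbf I+(1-\theta)\mathbf Q)^2\mathbf B$. Therefore
$$\operatorname{tr}\mathbf P_j^{1/2}\le\theta s+(1-\theta)\|\mathbf B\mathbf Q\|_*.$$
Now $\mathbf B\mathbf Q=(\mathbf B-\mathbf v\mathbf v^\top/B_{jj})\mathbf Q$, and the matrix in parentheses is a positive semidefinite Schur complement. Hence $\|\mathbf B\mathbf Q\|_*\le s-P_{jj}/B_{jj}$. Concavity of $x\mapsto1-\sqrt{\tau/(x+\tau)}$ gives $1-\theta\ge\mu P_{jj}$. The second sum is thus at least $\mu\sum_jP_{jj}^2/B_{jj}\ge\mu t^2/s$, by Cauchy–Schwarz. This proves (7).

Let $\bar t(u),\bar s(u)>0$ be the expectations of $t,s$ at time $u$. Set $\phi=\mu\bar t^{\,2}/\bar s^2$ and $\Phi(u)=\int_0^u\phi$. Both $t^3/s^2$ and $t^2/s$ are jointly convex, so (7) and Jensen's inequality give $\bar t'\le-\phi\bar t$ and $\bar s'\le-\phi\bar s$. For every $u\le p$,
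$$\sqrt\mu\,\bar t(p)\le\sqrt\mu\,\bar t(u)e^{\Phi(u)-\Phi(p)}=\sqrt{\phi(u)}\,\bar s(u)e^{\Phi(u)-\Phi(p)}\le\sqrt{\phi(u)}\,\bar s(0)e^{-\Phi(p)}.$$
Squaring and integrating over $u\in[0,p]$ yields
$$\mu p\,\bar t(p)^2\le\bar s(0)^2\,\Phi(p)e^{-2\Phi(p)}\le\frac{\bar s(0)^2}{2e}.$$
Finally, $r(\Sigma,\Sigma)=\bar t(p)$ and $\mu^{-1}=1+\tau+\sqrt{\tau(1+\tau)}\le(1+2\sqrt\tau)^2$. ∎

**Lemma 5.** *For $\Gamma,\Sigma\in\mathbb K$,*
$$r(\Gamma,\Sigma)\le r(\Sigma,\Sigma)+2(1+1/\tau)^2\|\Gamma-\Sigma\|_*.$$

*Proof.* Fix $\mathbf f$ and put $\mathbf G=\Gamma_{S,S}+\tau\mathbf I$. By block inversion, predicting the $l$-th noiseless observation from the others leaves the residual $(\mathbf G^{-1}\mathbf f_S)_l/(\mathbf G^{-1})_{ll}$. We have $(\mathbf G^{-1})_{ll}\ge1/(1+\tau)$ and $\mathbf G\succeq\tau\mathbf I$. Apply the identity $\mathbb E[Xh(X-1)]=p\,\mathbb Eh(X)$, for $X\sim\mathrm{Poisson}(p)$, to each coordinate. It gives
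$$p\,\mathbf f^\top\mathbf A_\Gamma\mathbf f=\mathbb E\sum_l\Big(\frac{(\mathbf G^{-1}\mathbf f_S)_l}{(\mathbf G^{-1})_{ll}}\Big)^2\le(1+1/\tau)^2p\|\mathbf f\|_2^2.$$
Thus exchanging $\Gamma$ and $\Sigma$ in the second argument of $r$ costs at most $\zeta=(1+1/\tau)^2\|\Gamma-\Sigma\|_*$. Consequently,
$$r(\Gamma,\Sigma)\le r(\Gamma,\Gamma)+\zeta\le r(\Sigma,\Gamma)+\zeta\le r(\Sigma,\Sigma)+2\zeta.\qquad∎$$

**Estimate the second moment.** Let $\mathbf F\in[-1,1]^{m\times n}$ be a fixed block of $\mathcal L^*$. Put $\Sigma=\mathbf F^\top\mathbf F/m$, $p_0=N_0/D$ and $\ell=\lfloor p_0n/4\rfloor$. Clip each response to $[-1/\epsilon,1/\epsilon]$ and divide it by $1+\epsilon$, obtaining $\bar y_t$.

For a row with at least $2\ell$ samples, let the corresponding row of $\mathbf Y$ be $(n/\ell)\sum_t\bar y_t\mathbf e_{j_t}^\top$. The sum runs over its first $\ell$ samples, and $j_t$ is the sampled column. Form $\mathbf Y'$ from the next $\ell$ samples. All other rows are zero. With $\mathbf H=(\mathbf Y^\top\mathbf Y'+\mathbf Y'^\top\mathbf Y)/(2m)$, let $(\hat\Sigma,\hat\Lambda)$ solve
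$$\min_{\Gamma\in\mathbb K,\ \Lambda\succeq0\text{ diagonal}}\operatorname{tr}\Gamma\quad\text{s.t.}\quad\mathbf H\preceq(1+\epsilon)\Gamma+\Lambda,\quad\operatorname{tr}\Lambda\le\epsilon n/p_0.\tag{8}$$
If the program is infeasible, set $\hat\Sigma=0$.

**Lemma 6.** *Fix $\epsilon\in(0,1/2)$. If $n/m\to0$, $p_0n\to\infty$ and $\operatorname{tr}\Sigma^{1/2}\le n\sqrt{p_0}$, then, uniformly in $\mathbf F$,*
$$\mathbb E\|\hat\Sigma-\Sigma\|_*\le(C\epsilon^{1/4}+o(1))n.$$

*Proof.* Condition on which samples fall in each row. Then $\mathbf Y$ and $\mathbf Y'$ are independent, have independent rows, and share a mean $\mathbf F'$. Since $\mathbb E[y_t^2\mid\mathcal X_t]\le2$, clipping changes a mean by at most $\epsilon$. Thus $\|\mathbf F'\|_\infty\le1$, and $|F'_{ij}-F_{ij}|\le2\epsilon$ on retained rows. Each row is dropped with probability $o(1)$. For $\Sigma'=\mathbf F'^\top\mathbf F'/m\in\mathbb K$, it follows that
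$$\mathbb E\|\Sigma'-\Sigma\|_*\le2\sqrt{n/m}\;\mathbb E\|\mathbf F'-\mathbf F\|_F\le(4\epsilon+o(1))n.\tag{9}$$

Put $\mathbf Z=\mathbf Y-\mathbf F'$ and $\mathbf Z'=\mathbf Y'-\mathbf F'$, and let $\Pi$ project onto the column space of $\mathbf F'$. For every $\mathbf x$,
$$|\mathbf x^\top(\mathbf H-\Sigma')\mathbf x|\le\epsilon\,\mathbf x^\top\Sigma'\mathbf x+\frac{\|\Pi(\mathbf Z+\mathbf Z')\mathbf x\|_2^2}{\epsilon m}+\frac{|\langle\mathbf Z\mathbf x,\mathbf Z'\mathbf x\rangle|}{m}.$$
For a sign vector $\mathbf x$, Hoeffding's lemma shows that the coordinates of $\mathbf Z\mathbf x$ and $\mathbf Z'\mathbf x$ are sub-Gaussian with variance proxy $v=O(n/p_0)$. A union bound over sign vectors and a $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $5^n$, gives
$$\max_{\mathbf x}\|\Pi(\mathbf Z+\mathbf Z')\mathbf x\|_2^2=O_P(vn).$$
Bernstein's inequality over the $4^n$ pairs of sign vectors gives $\max|\langle\mathbf Z\mathbf x,\mathbf Z'\mathbf x'\rangle|=O_P(v\sqrt{mn})$. Apply Grothendieck factorization to both quadratic forms. Since $n/m\to0$, with probability $1-o(1)$ there is a diagonal $\Lambda^*\succeq0$ with
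$$\pm(\mathbf H-\Sigma')\preceq\epsilon\Sigma'+\Lambda^*,\qquad\operatorname{tr}\Lambda^*\le\epsilon n/p_0.$$
On this event $(\Sigma',\Lambda^*)$ is feasible in (8). Hence $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma'$ and
$$(1-\epsilon)\Sigma'-(1+\epsilon)\hat\Sigma\preceq\Lambda:=\Lambda^*+\hat\Lambda.$$

Let $\theta=\sqrt\epsilon/p_0$, and let $g$ count the eigenvalues of $\Sigma$ above $\theta$. Both $g\theta$ and the sum of the other eigenvalues are at most $\sqrt\theta\operatorname{tr}\Sigma^{1/2}\le\epsilon^{1/4}n$. The best rank-$g$ approximation $\Sigma_1\preceq\Sigma'$ of $\Sigma'$ therefore satisfies $\|\Sigma'-\Sigma_1\|_*\le\epsilon^{1/4}n+\|\Sigma'-\Sigma\|_*$.

Put $\mathbf G=(1-\epsilon)\Sigma_1-(1+\epsilon)\hat\Sigma\preceq\Lambda$. Let $\mathbf P$ project onto the coordinates with $\Lambda_{jj}\le\theta$, which omits at most $2\sqrt\epsilon\,n$ coordinates. The matrix $\mathbf{PGP}$ has at most $g$ positive eigenvalues, each at most $\theta$. Also, every $\mathbf A\in\mathbb K$ satisfies
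$$\|\mathbf A-\mathbf{PAP}\|_*\le2\|(\mathbf I-\mathbf P)\mathbf A^{1/2}\|_F\|\mathbf A^{1/2}\|_F\le3\epsilon^{1/4}n.$$
Applying this to $\Sigma_1$ and $\hat\Sigma$ bounds the trace of the positive part:
$$\operatorname{tr}(\Sigma'-\hat\Sigma)_+\le g\theta+\|\Sigma'-\hat\Sigma-\mathbf{PGP}\|_*\le C\epsilon^{1/4}n+\|\Sigma'-\Sigma\|_*.$$
Because $\operatorname{tr}(\Sigma'-\hat\Sigma)\ge0$, the norm $\|\Sigma'-\hat\Sigma\|_*$ is at most twice this quantity. Use (9), and the bound $\|\hat\Sigma-\Sigma\|_*\le2n$ off the event. ∎

**Complexity and risk analysis.** The set $\underline{\mathrm C}$ is semidefinite representable. For $N\le D$, Algorithm 1 therefore solves four semidefinite programs and at most $a+c$ linear systems, all of size polynomial in $D$. As for (2), we analyze exact solutions of these programs.

**Theorem 3.** *Consider a sequence of problems in which every parameter except $K_e$ may vary. Suppose that*
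$$\sigma\le\alpha,\qquad N\le D,\qquad\omega/\alpha\to0,\qquad\omega N/(\alpha\sqrt D)\to\infty.$$

(i) *For every sufficiently small fixed $\eta$, Algorithm 1 satisfies*
$$\sup_{\mathcal L^*\in\underline{\mathrm X}}\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le\Big(\frac1{\sqrt{2e}}+C\eta+C\frac\sigma\alpha+o(1)\Big)\alpha\omega.$$

(ii) *Let $k^*$ maximize $\omega_k$. If also $N/D\to0$, $\omega N/(\alpha\check d_{k^*})\to\infty$ and $\sigma/\alpha\to0$, then*
$$\boxed{\ \mathfrak R=(1+o(1))\,\frac{\alpha\rho}{\sqrt{2eN}}\,\max_k\frac1{\gamma_k\sqrt{\hat d_k}}\ }$$

*Proof.* (i) In Step 1, $b_1b_2\le1\vee\eta b$ for the original $b$, so $D'\le(1+\eta)D$. The modified observations satisfy A.1 and A.2 for the padded tensor. It therefore suffices to analyze that tensor, for which $\eta\sqrt D/3\le a,c\le\sqrt D$. The hypotheses give $\omega\sqrt D\to\infty$. Because the output is clipped, events of probability $o(\omega)$ can be ignored.

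*The selected slices.* Let $\mathcal E=\mathcal L^*-\tilde{\mathcal L}$. By (4), $\|\mathcal E\|_F^2/D$ eventually has $L_q$ norm at most $C\omega/\sqrt\eta$. For small $\eta$, it thus exceeds $\omega/\delta$ with probability at most $e^{-q}=o(\omega)$. Condition on a first batch for which this does not happen.

Let $v_i$ be the mean square of $\mathcal E$ on first-mode slice $i$. At most $|I|$ indices have $v_i>\delta$. The estimate $\hat v_i$ is unbiased, with variance at most $Ca/N_0=o(\omega)$. By Chebyshev's inequality, $I_0=\{i:|\hat v_i-v_i|>\delta\}$ has expected size $o(\omega a)$.

Call $i\notin I$ *missed* if $v_i>3\delta$. At most $|I_0|$ indices are missed. This is clear if all of them lie in $I_0$. Otherwise some $i\notin I$ has $\hat v_i>2\delta$. Then every $i'\in I\setminus I_0$ has $v_{i'}>\delta$, which leaves at most $|I_0|$ such indices outside $I$. The same argument applies to $J$. Missed slices therefore contain $o(\omega D)$ entries in expectation.

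*The block $Q$.* Condition also on batch 2. Zeroing the entries outside $Q$ preserves $\underline{\mathrm C}$, so the restriction $\mathcal E_Q$ lies in $2\underline{\mathrm C}$. The projection inequality gives
$$\|\hat{\mathcal E}-\mathcal E_Q\|_F^2\le4\sup_{\mathcal T\in\underline{\mathrm C}}\langle\mathcal Y-\mathcal E_Q,\mathcal T\rangle.$$
Write $\mathcal E_Q=\mathcal E'+\mathcal E''$, where $\mathcal E''$ is the part on missed slices. The expected supremum has three contributions.

- The noise contributes at most $C\sigma\omega D$, by Lemma 2 with $\mathcal W=1_Q$.
- The sampling error of $\mathcal E''$ contributes at most $2\|\mathcal E''\|_1$, whose expectation is $o(\omega D)$.
- The slices of $\mathcal E'$ have squared norm at most $3\delta D/(a\wedge c)\le9\eta^4\sqrt D$. Symmetrize and apply Lemma 2 with $\mathcal W=\mathcal E'/2$ and $u=\eta^{-2}$. This bounds its sampling error by $(C\eta+o(1))\omega D$.

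*The intersection.* The block $I\times[b]\times J$ has $O(\omega^2D)=o(\omega D)$ entries.

*The two tall matrices.* Each of $\mathbf F_1,\mathbf F_2$ has a size $m\times n$ with $m\asymp\sqrt D$ and $mn\sim\omega D/\delta^2$. Hence $n/m\to0$ and $p_0n\to\infty$. Denote their row counts by $m_j$ and their second moments by $\Sigma^{(j)}$. Lemma 1(iii) gives
$$\sum_{j=1}^2m_j\operatorname{tr}(\Sigma^{(j)})^{1/2}=\sum_{j=1}^2\sqrt{m_j}\,\|\mathbf F_j\|_*\le\omega\sqrt{ND}.\tag{10}$$
In particular, each block has $\operatorname{tr}\Sigma^{1/2}\le(1+o(1))\delta^2\eta^{-1/2}n\sqrt{p_0}$, so Lemma 6 applies.

Extend batch 4 to an infinite i.i.d. sequence. Using all $N'$ samples changes Step 5 with probability at most $1/(\eta^2N)=o(\omega)$. The entry counts are then independent Poisson variables of mean $p=(1-4\eta)N/D$. Taking $\mathbf f$ to be a uniformly chosen row shows that, given batch 3, a block has expected squared error at most $m\,r(\hat\Sigma,\Sigma)$. By Lemmas 4–6 and (10), the two blocks together contribute at most
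$$\frac{1+2\sqrt\tau}{\sqrt{2e(1-4\eta)}}\,\omega D+\big(C\eta^{-4}\epsilon^{1/4}\delta^{-2}+o(1)\big)\omega D.$$
Here $\sqrt\tau\le\sigma+\eta$ and $\eta^{-4}\epsilon^{1/4}\delta^{-2}=\eta$. Adding the errors of all blocks proves (i).

(ii) The upper bound follows from (i), since $\eta$ is arbitrary. For the lower bound, use Lemma 3 with $k=k^*$, $\beta=1$, $w=\lceil D/(2N)\rceil$ and
$$g=\Big\lfloor\rho\big/\big(\gamma_k\sqrt{w\check d_k}\big)\Big\rfloor\sim\sqrt2\,\omega N/\check d_k\to\infty.$$
Then $gw/\hat d_k\sim\omega/\sqrt2\to0$ and $(1-w/D)^N\to e^{-1/2}$. Thus $\mathfrak R\ge(1-o(1))\,\omega/\sqrt{2e}$. ∎

Taking $K=2$, $\gamma_1=1$ and $\rho=\alpha\sqrt{rd_1d_2}$ gives the matrix formula in Section 1.

No bound that covers every solution of (2) can reach this constant. Take $\sigma=0$ and the prior used in (ii), and reverse the sign of every unobserved cell. The resulting tensor lies in $\underline{\mathrm X}$ and fits the data exactly, yet its expected error is $(4+o(1))\mathfrak R$.

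## 6. CONCLUSION

Least squares under the latent Schatten TT norm obeys a logarithm-free bound at every sample size, with a constant independent of the tensor order. For Gaussian noise and $N\le D$, the minimax rate is determined for all weights. Under sparse sampling and low noise, the minimax constant is $1/\sqrt{2e}$, and it can be approached in polynomial time. The parameters of Algorithm 1 were chosen for the proof, and we make no claim about its practical performance. The exact constant for noise comparable to $\alpha$ remains open.

## References

[1] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Latent Schatten TT norm for tensor completion," in *ICASSP*, 2019.

[2] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," in *NIPS*, 2013.

[3] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," in *COLT*, 2011.

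[4] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: Optimal bounds with noise," *JMLR*, 2012.

[5] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, 2014.

[6] T. T. Cai and W.-X. Zhou, "Matrix completion via max-norm constrained optimization," *Electronic Journal of Statistics*, 2016.

[7] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199.

[8] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[9] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[10] D. Donoho and M. Gavish, "Minimax risk of matrix denoising by singular value thresholding," *Annals of Statistics*, 2014.

[11] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *ICML*, 2014.

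[12] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs," *Random Structures & Algorithms*, 2005.

[13] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, 2017.

[14] P. Sollich and A. Halees, "Learning curves for Gaussian process regression: Approximations and bounds," *Neural Computation*, 2002.

[15] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," *Communications on Pure and Applied Mathematics*, 2025.

[16] S. Cao, P. Liang, and G. Valiant, "One-sided matrix completion from two observations per row," in *ICML*, 2023.

[17] E. Dobriban, W. Leeb, and A. Singer, "Optimal prediction in the linearly transformed spiked model," *Annals of Statistics*, 2020.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

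[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] G. Pisier, "Grothendieck's theorem, past and present," *Bulletin of the AMS*, 2012.
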